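# A Global Iterative Procedure for Holomorphic Gradient Equations in Hilbert Space with Application to Nonlinear Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the gradient of a holomorphic functional on an open subset of a complex Hilbert space. We give a deterministic iteration for which $\|G(x_n)\|=O(1/n)$. The assumptions are that a level set of $\|G\|$ determined by $x_0$ is bounded and that $G$ is defined and bounded on a uniform neighborhood of it. The constants do not depend on the dimension, and a residual $\varepsilon$ costs $O(\varepsilon^{-3/2})$ values of $G$ and products with $G'$. For polynomials on the complex sphere, which include the eigenvalue problem of a symmetric tensor, the same bounds hold for a scaled residual, up to logarithms and without the level set assumption.

We also treat $g_1(x)=\lambda g_2(x)$ for homogeneous polynomial operators that need not be gradients, under an index condition that is automatic for finite square systems. The residual is then reduced from every initial vector at the rate $n^{-1/2}$. No deterministic method using values and first derivatives has a better dimension-free rate.

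## I. Introduction

Convergence theory for gradient-type solutions of nonlinear equations rests on some form of nondegeneracy. McCormick [13], building on the step size of Altman [1] and Fridman [10], showed that positive definiteness is needed only transversally to the solution set. His results are local. We ask what can be proved in Hilbert space when the initial point is far from a solution and the derivative may be singular along the way.

Two problems from [13] serve as examples. The first is the system of Lagrange equations
$$\nabla F(x)=\lambda\nabla\psi(x),\qquad \psi(x)=0. \tag{1}$$
The second is the nonlinear eigenvalue problem
$$g_1(x)=\lambda g_2(x),\qquad \|x\|=1. \tag{2}$$
Over the reals their residuals can have positive local minima. Global analyses of least squares methods therefore assume a uniformly nondegenerate derivative [18], or accept termination near a stationary point of the residual [7]. For complex polynomial systems, continuation methods have average and smoothed guarantees [4, 5], with bounds that grow with the dimension.

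The purpose of this paper is to show that for gradient equations, such as (1), *holomorphy can replace nondegeneracy*. Under the boundedness assumptions of Section III, a residual $\varepsilon$ is reached in $O(\varepsilon^{-1})$ steps and $O(\varepsilon^{-3/2})$ evaluations (Theorem 2). For comparison, finding an $\varepsilon$-stationary point of a real function that is bounded below requires order $\varepsilon^{-3/2}$ Hessian evaluations if the Hessian is Lipschitz. Deterministic gradient methods require at least order $\varepsilon^{-8/5}$ evaluations, however many derivatives are Lipschitz [6]. The problem classes differ, and our solutions may be complex even when the data are real.

Section IV treats polynomial eigenvalue problems, where no level set assumption is needed. Section V shows that without the gradient structure the optimal deterministic, dimension-free number of steps for (2) has order $\varepsilon^{-2}$.

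Several ingredients are known. Our corrector is the Levenberg–Marquardt step with damping proportional to the residual [8], used as a majorization as in [12]. Conjugated residuals appear in solvers for complex symmetric linear systems [3]. Complex steps are a classical way of passing critical points in one variable (cf. [11]). The geometry behind Theorem 4 is the second variation argument of Bott [2] and Frankel [9], and its step is related to the Hessian descent used for random systems in [14]. The main new ingredient is Theorem 1. It says that a displacement of order $\|G\|^{1/2}$ along the conjugated residual, followed by one correction, costs essentially nothing on average over its phase.

## II. Some Preliminaries

Let $H$ be a complex Hilbert space, with inner product linear in the first argument, and fix a conjugation $x\mapsto\bar x$. Then $x\cdot y=\langle x,\bar y\rangle$ is a symmetric bilinear form. The gradient $G=\nabla\Phi$ of a holomorphic functional is defined by $\Phi'(x)v=G(x)\cdot v$. Symmetry of $\Phi''$ means that $A=G'(x)$ satisfies
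$$(Av)\cdot w=(Aw)\cdot v,\qquad A^*w=\overline{A\bar w}. \tag{3}$$
An *evaluation* is the computation of one value $G(x)$ or one product $G'(x)v$. Arithmetic is exact.

We first record a standard property of the conjugate gradient method.

**Lemma 1.** Let $\|A\|\le1$, $0<\delta\le1$ and $q(y)=\|b+Ay\|^2+3\delta\|y\|^2$. If $\hat y$ results from $m=\lceil4\delta^{-1/2}\rceil$ conjugate gradient steps on $q$ from the origin, then
$$q(\hat y)\le q(y)+\delta\|y\|^2\qquad\text{for all } y.$$

*Proof.* The real gradient of $q$ has Lipschitz constant $L=8$. Consider Nesterov's iteration [17], with $y_0=v_0=0$, $\tau_0=1$, $\tau_{k+1}^2=(1-\tau_{k+1})\tau_k^2$, $\tau_k>0$, and
$$v_{k+1}=v_k-\frac{\operatorname{grad}q\big((1-\tau_k)y_k+\tau_kv_k\big)}{L\tau_k},\qquad y_{k+1}=(1-\tau_k)y_k+\tau_kv_{k+1}.$$
Convexity and smoothness give, for every $y$,
$$q(y_{k+1})-q(y)\le(1-\tau_k)\big(q(y_k)-q(y)\big)+\tfrac12L\tau_k^2\big(\|v_k-y\|^2-\|v_{k+1}-y\|^2\big).$$
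Divide by $\tau_k^2$ and sum. Since $\tau_k\le2/(k+2)$, we obtain $q(y_m)\le q(y)+16\|y\|^2/(m+1)^2$. Finally, $y_m$ lies in the Krylov space over which $\hat y$ minimizes $q$. ∎

For the rest of this section, let $G$ be a holomorphic gradient on the open unit ball about a point $x$, and assume that on this ball
$$\|G\|\le1,\qquad\|G'\|\le1,\qquad\|G''\|\le1. \tag{4}$$

**Definition.** Suppose that $b=G(x)\ne0$, and let $J\ge6$ be an integer. Put
$$\delta=\|b\|,\qquad h=\bar b/\delta,\qquad t=\sqrt\delta/16,\qquad z_j=te^{2\pi ij/J}\quad(1\le j\le J).$$
Write $A_z=G'(x+zh)$. Let $y_j$ be the vector $\hat y$ of Lemma 1 for the data $A_{z_j}$, $G(x+z_jh)$ and $\delta$. The *trial points* at $x$ are
$$x^{(j)}=x+z_jh+y_j. \tag{5}$$

The trial points and their residuals cost at most $13J\delta^{-1/2}$ evaluations. We denote the average over $j$ by $\operatorname{av}$ and set
$$M(z)=\min_y\big\{\|G(x+zh)+A_zy\|^2+4\delta\|y\|^2\big\}.$$

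**Theorem 1.** Under (4) we have $\|y_j\|^2\le\delta/2$, $\|x^{(j)}-x\|<\sqrt\delta$, and
$$\|G(x^{(j)})\|^2+\delta\|y_j\|^2\le M(z_j), \tag{6}$$
$$\operatorname{av}M(z_j)\le\delta^2\big(1+2^{-10}t^{J-3}\big). \tag{7}$$

*Proof.* Let $l_j=G(x+z_jh)+A_{z_j}y_j$. Lemma 1, followed by the choice $y=-z_jh$ in the definition of $M$, gives
$$\|l_j\|^2+3\delta\|y_j\|^2\le M(z_j)\le(\delta+t^2/2)^2+4\delta t^2\le1.02\,\delta^2 .$$
This proves the bounds on $y_j$ and $x^{(j)}-x$, and shows that $\|l_j\|\le1.01\,\delta$. Hence
$$\|G(x^{(j)})\|^2\le\big(\|l_j\|+\tfrac12\|y_j\|^2\big)^2\le\|l_j\|^2+2\delta\|y_j\|^2,$$
and (6) follows.

To prove (7), put $A=A_0$ and
$$\Delta(z)=G(x+zh)-b,\qquad W=(AA^*+4\delta I)^{-1},\qquad [v]^2=\langle Wv,v\rangle .$$
Then $\Delta'(z)=A_zh$, and $[\,\cdot\,]$ is a Hilbert norm with $[v]^2\le\|v\|^2/(4\delta)$. We test $M(z)$ with $y=k+w$, where
$$k=-A^*W\Delta(z),\qquad w=-\frac\delta4\,\overline{W\Delta'(z)}.$$
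Since $\Delta+Ak=4\delta W\Delta$, we have
$$\|\Delta+Ak\|^2+4\delta\|k\|^2=4\delta[\Delta]^2. \tag{8}$$
The symmetry (3) gives $\|Aw\|=\|A^*\bar w\|$ and $\langle A_zw,b\rangle=\delta\,(A_zh)\cdot w$. Therefore
$$\|Aw\|^2+4\delta\|w\|^2=\frac{\delta^2}{16}[\Delta']^2,\qquad \langle A_zw,b\rangle=-\frac{\delta^2}4[\Delta']^2. \tag{9}$$

Let $|z|=t$. Because $\|A_z-A\|\le t$ and $2t^2\le4\delta$, replacing $A$ by $A_z$ at most doubles the left side of (8) and of the first equation in (9). With $e(z)=\Delta(z)+A_zk(z)$ it follows that
$$\begin{aligned}M(z)&\le\delta^2+2\operatorname{Re}\langle e+A_zw,b\rangle+\|e+A_zw\|^2+4\delta\|k+w\|^2\\&\le\delta^2+2\operatorname{Re}\langle e(z),b\rangle+16\delta[\Delta(z)]^2-\frac{\delta^2}4[\Delta'(z)]^2.\end{aligned} \tag{10}$$

It remains to average (10). The function $e=4\delta W\Delta+(A_z-A)k$ is holomorphic for $|z|<1$ and vanishes at $0$. Since $\|\Delta\|\le1$ and $\|A^*W\|\le1/(4\sqrt\delta)$, its norm is at most $5/(4\sqrt\delta)=5/(64t)$. Only the powers $z^J,z^{2J},\dots$ survive averaging, so Cauchy's estimate yields
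$$2\,|\langle\operatorname{av}e(z_j),b\rangle|\le\delta t^{J-1}/6. \tag{11}$$

Next write $\Delta=T+S$, where $T$ is the Taylor polynomial of degree $J$. Since $\|\Delta'\|\le1$ on the unit disc, we have $\|S\|\le t^{J+1}$ and $\|S'\|\le2t^J$ on $|z|=t$. On that circle, therefore,
$$16\delta[\Delta]^2\le32\delta[T]^2+8t^{2J+2},\qquad \frac{\delta^2}4[\Delta']^2\ge\frac{\delta^2}8[T']^2-\frac{\delta t^{2J}}4 .$$
As $T(0)=0$, the discrete Parseval identity gives
$$\operatorname{av}[T(z_j)]^2\le t^2\operatorname{av}[T'(z_j)]^2.$$
Moreover $32\delta t^2=\delta^2/8$. The last two terms of (10) thus have average at most $\delta t^{2J}/3$. With (11) we get
$$\operatorname{av}M(z_j)\le\delta^2+\delta t^{J-1}/4,$$
which is (7). ∎

The trial points spread out while their average residual stays essentially the same. A weight that rewards spreading converts this into descent.

**Corollary 1.** Put $s=\operatorname{av}\|y_j\|^2/\delta$ and let $2^{-10}t^{J-3}\le a\le1$. If numbers $\omega\ge1$ and $\omega_j>0$ satisfy
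$$\operatorname{av}\omega_j\ge\omega(1+2a)-s, \tag{12}$$
then
$$\min_j\frac{\|G(x^{(j)})\|^2}{\omega_j}\le\frac{\delta^2}{\omega\,(1+a/2)}.$$

*Proof.* By (6) and (7), $\operatorname{av}\|G(x^{(j)})\|^2\le\delta^2(1-s+a)$. By (12), $\operatorname{av}\omega_j\ge\omega(1-s+2a)$. The smallest ratio is at most the ratio of the averages. Since $0\le s\le1/2$,
$$\frac{1-s+a}{1-s+2a}\le\frac{1+a}{1+2a}\le\frac1{1+a/2}.\qquad∎$$

## III. The Problem and Procedure

Let $\Phi$ be holomorphic on an open subset $D$ of $H$. We consider
$$G(x)=\nabla\Phi(x)=0,\qquad x\text{ in }D. \tag{13}$$
Given $x_0$ in $D$, we assume the following.

i) The set $E=\{x\in D:\|G(x)\|\le2\|G(x_0)\|\}$ lies within a distance $R\ge1$ of $x_0$.

ii) The set $N=\{x\in H:\operatorname{dist}(x,E)<1\}$ is contained in $D$, and (4) holds on $N$.

**Remark 1.** The constants in ii) are a normalization. Suppose that the $2\varrho$-neighborhood of $E$ lies in $D$ and that $\|G\|\le K$ there. Then $G(\varrho x)/(4K)$ is again a gradient, and it satisfies ii) by Cauchy's estimates.

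Put $J=6+\lceil\log_4R\rceil$, $\mu=2^{-11}R^{-2}$ and
$$\omega(x)=1+\mu\|x-x_0\|^2,\qquad V(x)=\|G(x)\|/\sqrt{\omega(x)}.$$
The procedure is
$$x_{n+1}=\text{a trial point (5) at }x_n\text{ for which }V\text{ is least}. \tag{14}$$
If $G(x_n)=0$ we set $x_{n+1}=x_n$.

**Theorem 2.** Under i) and ii), the sequence (14) is well defined, remains in $E$, and satisfies
$$\|G(x_n)\|\le2^{26}R^2/n,\qquad n=1,2,\dots \tag{15}$$
For $0<\varepsilon\le1$, a point with $\|G(x_n)\|\le\varepsilon$ is reached after at most $CR^2\log(2R)\,\varepsilon^{-3/2}$ evaluations, where $C$ is an absolute constant.

*Proof.* Suppose that $x=x_n$ is in $E$, that $G(x)\neq0$ and that $V(x)\le V(x_0)$. By ii), Section II applies at $x$. Since $\operatorname{av}z_j=0$ and $\|x+z_jh-x_0\|\le2R$,
$$\operatorname{av}\omega(x^{(j)})\ge\omega(x)+\mu t^2-4\mu R\operatorname{av}\|y_j\|.$$
Furthermore,
$$4\mu R\|y_j\|\le\|y_j\|^2/\delta+4\mu^2R^2\delta=\|y_j\|^2/\delta+\mu t^2/2.$$
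As $\omega(x)\le2$, condition (12) holds with
$$a=\mu t^2/8=2^{-22}\delta/R^2.$$
The choice of $J$ gives $t^{J-5}\le1/(16R^2)$, and hence $2^{-10}t^{J-3}\le a$. By Corollary 1,
$$V(x_{n+1})\le(1+a/2)^{-1/2}V(x_n)\le(1+a/8)^{-1}V(x_n).$$

The new point is at distance less than $1$ from $x_n$. It therefore lies in $D$ and has $\omega(x_{n+1})\le2$. Thus $\|G(x_{n+1})\|\le2V(x_0)=2\|G(x_0)\|$, so $x_{n+1}$ is in $E$ and the induction continues. Since $\delta\ge V(x_n)$, we also have, unless $x_{n+1}$ is a solution,
$$\frac1{V(x_{n+1})}\ge\frac1{V(x_n)}+\frac1{2^{25}R^2}.$$
This proves (15). Each step taken while $\delta>\varepsilon$ costs at most $13J\varepsilon^{-1/2}$ evaluations, which gives the last assertion. ∎

When the solution set satisfies an error bound of the kind that underlies [13], the procedure becomes linearly convergent without modification.

**Corollary 2.** Assume i) and ii). Suppose that the set $Z$ of solutions of (13) is nonempty and that, for some $\gamma>0$, $\operatorname{dist}(x,Z)\le\|G(x)\|/\gamma$ for all $x$ in $E$ with sufficiently small residual. Then $\|G(x_{n+1})\|\le\|G(x_n)\|/3$ for large $n$, and $(x_n)$ converges to a solution.

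*Proof.* For large $n$ with $G(x_n)\ne0$ there is a $u$ in $Z$ with $\|u-x_n\|\le t$. Testing $M(z_j)$ with $y=u-x_n-z_jh$ gives $M(z_j)\le4t^4+16\delta t^2<\delta^2/9$. Now use (6). The step lengths are less than $\sqrt\delta$ and so are summable. ∎

Theorem 2 also implies a minimum modulus principle that requires no compactness.

**Corollary 3.** Let $B$ be the open unit ball of $H$, and let $G$ be a bounded holomorphic gradient on a larger concentric ball. If $m=\inf_{\|x\|=1}\|G(x)\|$ exceeds $\|G(0)\|$, then the closure of $G(B)$ contains every $v$ with $\|v\|<m$.

*Proof.* The vectors in this closure form a nonempty, relatively closed subset of $\{\|v\|<m\}$. We show that the subset is open. Let $v_0$ belong to it and put $\gamma=m-\|v_0\|$. By Cauchy's estimate there is an $\eta>0$ such that $\|G(x)-v_0\|\ge3\gamma/4$ for $1\le\|x\|<1+\eta$. Given $\|v-v_0\|<\gamma/8$, choose $x_0$ in $B$ with $\|G(x_0)-v\|<\gamma/4$. For the gradient $G-v$ on $D=(1+\eta)B$, the set $E$ lies in $B$. Remark 1 and Theorem 2 show that $v$ is in the closure of $G(B)$. ∎

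**Remark 2.** The following examples indicate the range of Theorem 2.

a) *Equality constraints.* Let $F$ and $\psi$ be holomorphic, with $\psi$ taking values in a second Hilbert space. The equations (1) are (13) for $\Phi(x,\lambda)=F(x)-\lambda\cdot\psi(x)$. Theorem 2 applies whenever i) and ii) hold in the variables $(x,\lambda)$. There may be infinitely many constraints, and no second order condition is involved.

b) *Singular derivatives.* On $\mathbb C^d$ let $G(x)=(x_k^2-1/d)_{k\le d}$ and $x_0=0$. Here $G'(x_0)=0$, so the Newton step and the step of [13] are undefined. The set $E$ lies in the ball of radius $\sqrt3$, and Theorem 2 applies to $G/10$ uniformly in $d$.

c) *Necessity of the structure.* On the real line, $1+x^2$ is a gradient with bounded level sets whose modulus is at least $1$. On complex $\ell^2$, the map $x\mapsto(1,x_1,x_2,\dots)$ is holomorphic, has bounded level sets, and has norm at least $1$. Thus neither the complex field nor the gradient assumption can simply be dropped.

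## IV. Constrained Problems and Nonlinear Eigenvalues

We now take $\psi(x)=x\cdot x-1$ in (1) and maintain the constraint by restoration, in the manner of [13]. The constraint set is unbounded when $\dim H>1$, so the residual must be scaled. Define
$$\rho(x)=\min_\lambda\|\nabla F(x)-\lambda x\|,\qquad\theta(x)=\rho(x)/\|x\|^{p-1}.$$
If $F$ is homogeneous of degree $p$, then $\theta(x)$ is the eigenvector residual of $\nabla F$ at $x/\|x\|$. Its square is the angular measure of [13].

**Theorem 3.** Let $p\ge2$, and let $F$ be a continuous polynomial on $H$ of degree at most $p$ with $|F|\le1$ on the unit ball. Let $0<\varepsilon\le1/2$ and let $x_0=\bar x_0$ be any unit vector. The procedure described below finds an $x$ with
$$x\cdot x=1,\qquad\theta(x)\le\varepsilon$$
in $O(\varepsilon^{-1}\log^7(1/\varepsilon))$ steps and $O(\varepsilon^{-3/2}\log^9(1/\varepsilon))$ evaluations of $\nabla F$ and of products with its derivative. The constants depend only on $p$.

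*Proof.* Let $\mu\le1/3$ be a small absolute constant, fixed below, and put
$$\alpha=\frac1{4\log(2^{p+1}/\varepsilon)},\qquad\beta=\mu^2\alpha^4,\qquad\omega(x)=1+\mu\|x\|^{2\alpha},\qquad V=\frac{\rho}{\sqrt\omega}.$$

*The restoration.* Let $x\cdot x=1$, $r=\|x\|\ge1$ and $\nu=\bar x/r$. Let $\Pi$ be the orthogonal projection onto $\nu^\perp=\{v:x\cdot v=0\}$. For $\|\xi\|<2$ set $v=r\Pi\xi/8$ and consider
$$(\nu\cdot\nu)\sigma^2+2(r+v\cdot\nu)\sigma+v\cdot v=0.$$
By Rouché's theorem this equation has exactly one root with $|\sigma|<r/16$. That root is holomorphic in $\xi$ and satisfies $|\sigma|\le\|v\|^2/r$. The map $P(\xi)=x+v+\sigma\nu$ then satisfies $P\cdot P=1$ and $\|P-x\|\le5r/16$.

Put $\Phi(\xi)=\beta(2r)^{-p}F(P(\xi))$. The maximum principle gives $|F(y)|\le\max(1,\|y\|)^p$, so $|\Phi|\le\beta\le1/27$. By Cauchy's estimates, $G=\nabla\Phi$ satisfies (4) for $\|\xi\|<1$.

Choose $\lambda(\xi)$ so that $(\nabla F(P)-\lambda P)\cdot\nu=0$, which is possible because $P\cdot\nu\ne0$. Differentiating $\Phi$ and using $P\cdot P'=0$, we find
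$$G(\xi)=\beta\,2^{-p-3}r^{1-p}\big(\nabla F(P(\xi))-\lambda(\xi)P(\xi)\big).$$
At $\xi=0$ the vector in parentheses is orthogonal to $x$, so its norm is $\rho(x)$. Hence, when $\rho(x)\ne0$,
$$\delta=\|G(0)\|=\beta\,2^{-p-3}\theta(x),\qquad\frac{\rho(P(\xi))}{\rho(x)}\le\frac{\|G(\xi)\|}{\delta}. \tag{16}$$

One step of the procedure forms the trial points $\xi^{(j)}$ of $G$ at $0$, with $J=6$, and replaces $x$ by a point $P(\xi^{(j)})$ with least $V$. Each evaluation for $G$ takes a bounded number of evaluations for $\nabla F$.

*Descent.* Suppose that $\theta(x)>\varepsilon$ and $r^{2\alpha}\le3$. Below, $C$ denotes absolute constants. Let $u(\xi)=(\|P(\xi)\|/r)^{2\alpha}$. The map $P/r$ is holomorphic with norm between $1/2$ and $2$. Therefore the real derivatives of $u$ of orders $1$ to $3$ are at most $C\alpha$ on the unit ball.

Since $G(0)\cdot\nu=0$, the direction $h$ lies in $\nu^\perp$, and $P(zh)/r=x/r+zh/8+O(z^2)$. Consequently
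$$\partial_z\partial_{\bar z}u(zh)\big|_{z=0}=\frac\alpha{64}\Big(1-(1-\alpha)|\langle h,x/r\rangle|^2\Big)\ge\frac{\alpha^2}{64}.$$
Taylor's formula now gives
$$\operatorname{av}u(\xi^{(j)})\ge1+\alpha^2t^2/64-C\alpha t^3-C\alpha\operatorname{av}\|y_j\|.$$
We have $t\le\sqrt\beta=\mu\alpha^2$ and
$$3C\mu\alpha\|y_j\|\le\|y_j\|^2/\delta+576C^2\mu^2\alpha^2t^2.$$
Thus, for a sufficiently small absolute $\mu$,
$$\operatorname{av}\omega(P(\xi^{(j)}))\ge\omega(x)+\mu\alpha^2t^2/256-s.$$
Since $\omega(x)\le2$, this implies (12) with $a=2^{-10}\mu\alpha^2t^2\ge2^{-10}t^3$. By Corollary 1 and (16), the step divides $V$ by at least $1+c_p\alpha^6\varepsilon$, where $c_p>0$ depends only on $p$.

*The count.* By Cauchy's estimate, $V(x_0)\le2^p$. If $V(x)\le2^p$ and $\theta(x)>\varepsilon$, then
$$\varepsilon r<\rho(x)\le2^{p+1}r^\alpha\le2^{p+1}r^{1/2}.$$
It follows that $r<(2^{p+1}/\varepsilon)^2$, and so $r^{2\alpha}\le3$. By induction the descent estimate applies until termination. Before termination $V>\varepsilon/2$, so the number of steps is $O(\alpha^{-7}\varepsilon^{-1})$. Each step costs $O(\delta^{-1/2})=O(\alpha^{-2}\varepsilon^{-1/2})$ evaluations. ∎

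**Corollary 4.** For every continuous homogeneous polynomial $F$ of degree at least $2$ on $H\neq\{0\}$,
$$\inf\{\|\nabla F(x)-\lambda x\|:\|x\|=1,\ \lambda\in\mathbb C\}=0.$$

We turn to (2) without gradient structure. Let $g_1,g_2:H_1\to H_2$ be continuous homogeneous polynomial operators between complex Hilbert spaces. Assume that their degrees lie between $1$ and $p$ and that their norms are at most $1$ on the unit ball. For $\|x\|=1$ define
$$r(x)=\min\{\|a_1g_1(x)+a_2g_2(x)\|:a\in\mathbb C^2,\ \|a\|=1\}.$$
This vanishes exactly at the solutions of (2), with $\lambda=\infty$ allowed. The angular operator $\|g_2\|^2g_1-\langle g_1,g_2\rangle g_2$ of [13] has norm at most $\sqrt2\,r(x)$. We assume:

iii) No operator $L=a_1g_1'(x)+a_2g_2'(x)$ has closed range, finite-dimensional kernel and negative index.

This holds when $\dim H_1=\dim H_2<\infty$, when $g_2$ is the identity and $g_1'(x)$ is compact, and when both operators are gradients.

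At a unit vector $x$ with $\delta=r(x)>0$, let $a$ attain the minimum and write $a_1g_1(x)+a_2g_2(x)=\delta u$. On $x^\perp\oplus a^\perp$ define
$$A(\xi,\beta)=L\xi+\beta_1g_1(x)+\beta_2g_2(x).$$
Choose a unit vector $(\xi,\beta)$ with
$$A(\xi,\beta)=\kappa u+v,\qquad\kappa\ge0,\quad v\perp u,\quad\|v\|\le\delta/4. \tag{17}$$
For a finite square system one can take $A^{-1}u$ normalized, or a null vector of $A$. With $K=2^{p+1}$ and $t=\delta/(16K)$, the next iterate is whichever of the two points
$$\frac{x+z_\pm\xi}{\|x+z_\pm\xi\|},\qquad z_\pm=-te^{\pm i\pi/4}, \tag{18}$$
has the smaller value of $r$. If $r(x)=0$ the iterate is left unchanged.

**Theorem 4.** Under these assumptions, (17) can always be satisfied, and for every unit vector $x_0$,
$$r(x_n)\le2^{p+6}/\sqrt n,\qquad n=1,2,\dots$$
Moreover, every local minimum of $r$ on the unit sphere is a zero.

*Proof.* Let $B$ be $A$ followed by the projection onto $u^\perp$. Suppose that $B$ is bounded below. It then has closed range, trivial kernel and index at most $0$. But $B$ is obtained from $L$ by removing one variable, adding one variable and removing one equation. Hence $L$ has closed range, finite-dimensional kernel and index at most $-1$, contrary to iii). Thus $B$ is not bounded below, and (17) follows after a choice of phase.

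Put $f(z)=\sum_k(a_k+z\beta_k)g_k(x+z\xi)$. Then $\|f\|\le K$ for $|z|\le1$, so $\kappa\le K$. For $|z|=t$ we can write
$$f(z)=\delta u+z(\kappa u+v)+q(z),\qquad\|q(z)\|\le2Kt^2.$$
Since $z_+^2=-z_-^2$, the average of $q(z_\pm)$ has norm at most $2Kt^3$. Consequently
$$\operatorname{av}\|f(z_\pm)\|^2\le\delta^2-\sqrt2\,\delta\kappa t+2t^2\Big(\kappa^2+\frac{\delta^2}{16}\Big)+4K\delta t^3+8K^2t^4\le\delta^2\Big(1+\frac{t^2}2\Big).$$
By orthogonality, $\|x+z_\pm\xi\|\ge1$ and $\|x+z_\pm\xi\|^2\|a+z_\pm\beta\|^2\ge1+t^2$. Homogeneity then gives
$$r(x_{n+1})^2\le\delta^2\,\frac{1+t^2/2}{1+t^2}\le\frac{\delta^2}{1+t^2/3}.$$
Thus $r^{-2}$ increases by at least $1/(768K^2)$ at each step, which proves the rate. The same estimate holds for every smaller $t>0$, which proves the last assertion. ∎

## V. Lower Bounds

Consider a deterministic method that selects points $x_1,x_2,\dots$ using the values and the full first derivatives of the operators at the earlier points. Its output is counted among these points. The next result uses the resisting oracle technique of Nemirovsky and Yudin [16].

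**Theorem 5.** For every such method and every $n$, the following hold in $\mathbb C^{2n}$.

a) There are quadratic operators $g_1,g_2$ satisfying the assumptions of Theorem 4 for which $r(x_k/\|x_k\|)\ge n^{-1/2}$ whenever $k\le n$ and $x_k\ne0$.

b) There is a quadratic map $G$, not required to be a gradient, that satisfies i) and ii) with $x_0=0$ and $R=2$, and for which $\|G(x_k)\|\ge1/(20\sqrt n)$ for all $k\le n$.

*Proof.* Let $(e_j)$ be the standard basis. For an orthonormal basis $(v_j)$ write $c_j=\langle x,v_j\rangle$, and define
$$g_1(x)=\sum_{j\le n}c_j^2e_{2j-1},\qquad g_2(x)=\sum_{j\le n}c_j^2e_{2j},\qquad G(x)=\frac1{10}\sum_{j\le2n}\Big(c_j^2-\frac1{2n}\Big)e_j.$$
In either case, when the method selects $x_k$, choose $v_k$ so that $x_k$ is in the span of $v_1,\dots,v_k$. The values and first derivatives at $x_k$ do not depend on the later $v_j$, so these choices are consistent.

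For a), a unit vector $x$ in the span of $v_1,\dots,v_n$ has $r(x)^2=\sum_{j\le n}|c_j|^4\ge1/n$.

For b), on $E$ we have $(\sum|c_j|^4)^{1/2}\le3/\sqrt{2n}$, and hence $\|x\|^2\le3$. The bounds (4) hold for $\|x\|<3$, so i) and ii) are satisfied. At $x_k$ the last $n$ components of $G$ equal $-1/(20n)$, which gives the assertion. ∎

**Remark 3.** Part a) shows that the exponent in Theorem 4 is optimal among deterministic dimension-free bounds. Part b) shows that the rate (15) depends on the symmetry (3) even in finite dimensions. Neither part applies to randomized methods.

We do not claim that the exponents in Theorems 2 and 3 are optimal. For linear equations with bounded operator and solution, the optimal number of products has order $\varepsilon^{-1}$ [15]. Whether this order can be attained for all holomorphic gradients satisfying i) and ii) is left open. The constants above were chosen for ease of verification, and no numerical experiments have been made.
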